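\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\longthmtitle}[1]{\mbox{} \emph{(#1):}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Existence of Invariant Stabilizing Controllers under Variable Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertia of a power network changes as generators and converters connect and disconnect. For the linear swing dynamics with finitely many inertia modes, Srivastava, Hidalgo-Gonzalez, and Cort\'es proved that there is always a constant state feedback under which all the modes share a quadratic Lyapunov function. Their proof goes through linear matrix inequalities and Schur complements, and a second construction shows that the feedback can be communication-free. This note obtains both statements from one difference-of-squares identity. The controller and the Lyapunov function are explicit, no cross term has to be estimated, and the design uses only an upper bound on the inertia. For local controllers that leave each node with positive angle gain and damping, the same identity gives the exact condition for one quadratic Lyapunov function to cover all positive inertia values up to a given bound.
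\end{abstract}

\section{Introduction}\label{sec:intro}
A grid with a large share of renewable generation has time-varying inertia, whose current value may be unknown to the operator. It is therefore desirable to regulate frequency with a fixed controller that is stabilizing however the inertia switches. When the controller is learned from data, this can be enforced by requiring a Lyapunov function common to all the inertia modes. The main theorem of~\cite{SHC:22} states that, for the linear swing dynamics, the requirement can always be met. This note gives a proof of that theorem in a few lines.

\emph{Literature Review:}
The switched model of variable inertia comes from~\cite{HCDHT:18}. The work~\cite{KTP:23} studies stability under conditions on the rate of change of the inertia, whereas~\cite{SHC:22} allows arbitrary switching. The proof of~\cite[Theorem~III.2]{SHC:22}, the only one we know to have been written for this statement, passes to the inverse of the Lyapunov matrix, expands the resulting inequality in blocks, takes a Schur complement, and dominates the mode-dependent terms with an auxiliary matrix. A further choice of parameters and a block inversion then produce a local controller~\cite[Corollary~III.3]{SHC:22}.

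The problem can also be approached with general robust control tools. The inertia enters through the input channel, so it is a matched uncertainty, a class for which stabilizing linear feedback is classical~\cite{TB:81}. Common Lyapunov functions are built by backstepping in~\cite{MZ:10} and, for mechanical systems with switched forces, by decomposition into two first-order systems in~\cite{AKC:11}. Closest to our construction are the works~\cite{ZG:22,Z:26} on PID-type control with scalar gains and an uncertain input matrix. They give explicit common quadratic Lyapunov functions, and account for the drift through bounds on its norm. To apply them here, one either cancels the network coupling by feedback, which takes communication, or dominates it, which makes the gains depend on the smallest inertia.

\emph{Statement of Contributions:}
We prove the main theorem of~\cite{SHC:22} and its corollary on local control together, under the original hypotheses. The network coupling is neither cancelled nor dominated. We place it inside the Lyapunov function, where its symmetry makes the cross terms vanish. The proof invokes no auxiliary result. The existence statements belong to~\cite{SHC:22} and the change of variables is of a standard kind, cf.\ Remark~\ref{re:origin}; our contribution is the choice of certificate that reduces both statements to one identity. As a complement, we show that the resulting gain condition is exact, within the family of local controllers we consider, if the quadratic certificate must cover all positive inertia values up to a given bound.

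\section{Problem Formulation}\label{sec:problem}
We work\footnote{For symmetric matrices, $X\succ Y$ ($X \succeq Y$) means that $X-Y$ is positive definite (semidefinite), and $\lambda_{\max}(X)$ is the largest eigenvalue of $X$. We write $I$ and $\zero$ for the identity and zero matrices, $\|\cdot\|$ for the Euclidean norm, and $(\theta;\omega)$ for the vector that stacks $\theta$ on $\omega$.} in the setting of~\cite{SHC:22}. The network has $n$ nodes and line susceptances $b_{ij}=b_{ji}\ge 0$, with $b_{ij}=0$ if no line joins $i$ and $j$. Its Laplacian $\Lap$ is the symmetric matrix defined by
\begin{align}\label{eq:laplacian}
\theta^\top\Lap\theta=\sum_{i<j}b_{ij}(\theta_i-\theta_j)^2 ,
\end{align}
so $\Lap\succeq\zero$. In mode $q\in\until{m}$, the angle and frequency deviations $\theta,\omega\in\real^n$ respond to the power input $u \in \real^n$ according to
\begin{align}\label{eq:swing}
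\dot\theta=\omega,\qquad M_q\dot\omega=-\Lap\theta-D\omega+u .
\end{align}
The inertia matrices $M_q$ and the droop matrix $D$ are diagonal and positive definite, and their entries may differ from node to node. With $x=(\theta;\omega)$, this reads $\dot x=A_qx+B_qu$, where
\begin{align*}
A_q=\begin{bmatrix}\zero&I\\-M_q^{-1}\Lap&-M_q^{-1}D\end{bmatrix},\qquad
B_q=\begin{bmatrix}\zero\\M_q^{-1}\end{bmatrix}.
\end{align*}

The controller $u=Kx$ may not depend on the mode. It is \emph{local} if $K=[K_1\;\;K_2]$ with $K_1,K_2$ diagonal, so that no node needs the state of another. Given training trajectories $(\mathbf{x}^k,\mathbf{u}^k)$, $k\in\until{\mathcal{S}}$, the design problem of~\cite{SHC:22} is
\begin{align}
\min_{K,P}\quad&\sum_{k=1}^{\mathcal{S}}\int_0^T\|\mathbf{u}^k(t)-K\mathbf{x}^k(t)\|^2\,dt\label{eq:design}\\
\text{s.t.}\quad&(A_q+B_qK)^\top P+P(A_q+B_qK)\prec\zero,\;\;\forall q,\notag\\
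&P\succ\zero.\notag
\end{align}
The constraints say precisely that the quadratic form $V(x)=x^\top Px$ is positive definite and that its derivative $\dot V$ along the closed loop is negative definite in every mode. Our goal is to exhibit such a controller and such a form.

\section{Explicit Controller Design}\label{sec:design}
Section~\ref{sec:switched} contains the complete proof of the main theorem. Section~\ref{sec:gains}, which that proof does not use, lets the gains vary across the nodes and determines how large they must be.

\subsection{Local Stabilization of the Switched System}\label{sec:switched}
We view the closed loop as a mass-spring-damper system and take as coordinates, up to sign, the spring force and the total force. The sum of their squared norms is the certificate.

\begin{theorem}\longthmtitle{Feasibility with a local controller, cf.~\cite[Theorem~III.2 and Corollary~III.3]{SHC:22}}\label{thm:main}
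For every system of the form~\eqref{eq:swing}, the constraints of~\eqref{eq:design} have a solution $(K,P)$ in which $K$ is local.
\end{theorem}
\begin{IEEEproof}
Let $S=\Lap+I\succ\zero$. Since there are finitely many modes, we can fix $c>0$ with $c^2M_q^{-1}\succ S$ for all $q$. Apply the local controller
\begin{align}\label{eq:controller}
u=-\theta+(D-cI)\omega ,
\end{align}
and set $y=S\theta$ and $z=S\theta+c\omega$. Then $c\omega=z-y$ and, by~\eqref{eq:swing}, $M_q\dot\omega=-z$. Hence
\begin{align*}
c\dot y=S(z-y),\qquad c\dot z=S(z-y)-c^2M_q^{-1}z .
\end{align*}
The linear map $x\mapsto(y;z)$ is invertible and independent of $q$, so $V=\|y\|^2+\|z\|^2$ equals $x^\top Px$ for a single $P\succ\zero$. Because $S$ is symmetric,
\begin{align}
\tfrac{c}{2}\dot V&=(z+y)^\top S(z-y)-c^2z^\top M_q^{-1}z\notag\\
&=-y^\top Sy-z^\top(c^2M_q^{-1}-S)z ,\label{eq:identity}
\end{align}
which is negative for every $x\neq0$ and every mode $q$.
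\end{IEEEproof}

In the original coordinates, the feasible point is
\begin{align}\label{eq:KP}
K=\begin{bmatrix}-I&D-cI\end{bmatrix},\qquad
P=\begin{bmatrix}2S^2&cS\\cS&c^2I\end{bmatrix}.
\end{align}
If $\mu$ is an upper bound for the inertia of all nodes in all modes, then $M_q^{-1}\succeq\mu^{-1}I$, and one can take any
\begin{align}\label{eq:c}
c>\sqrt{\mu\,(1+\lambda_{\max}(\Lap))}.
\end{align}

\begin{remark}\longthmtitle{Origin of the coordinates}\label{re:origin}
At zero inertia, the closed loop reduces to $c\omega=-S\theta$, and $z$ measures the departure from this relation. Up to scaling, $z$ is thus the boundary-layer variable of singular perturbation theory, and also the backstepping error for the virtual control $-S\theta/c$, cf.~\cite[Chapters~11 and~14]{K:02}. Both methods add the square of this variable to a Lyapunov function of the reduced system. Forming Lyapunov functions from squared forces is likewise an old idea, found in Krasovskii's method and in~\cite{BM:64}. What matters here is to pair $\|z\|^2$ with $\|S\theta\|^2$, with equal weights, since this creates the product $(z+y)^\top S(z-y)$.\oprocend
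\end{remark}

\begin{remark}\longthmtitle{Comparison with other arguments}\label{re:comparison}
Identity~\eqref{eq:identity} replaces the change of matrix variables, the Schur complements, the auxiliary bound, and the block inversion of~\cite{SHC:22}. It also saves a step over the route suggested by the general theory. That route first cancels $\Lap\theta$ and $D\omega$ by feedback and finds a certificate for the remaining double integrator with uncertain input gain. This already takes a computation like~\eqref{eq:identity}, with $S$ a multiple of $I$, and the controller is not local. To make it local, one restores the coupling and bounds an indefinite cross term containing $M_q^{-1}\Lap$. No such term arises in our proof.\oprocend
\end{remark}

The other guarantees in~\cite{SHC:22} follow at once. The sparsity-promoting problem considered there has the same constraints as~\eqref{eq:design}, so~\eqref{eq:KP} is feasible for it. The next result includes the stabilization of the individual modes~\cite[Proposition~III.1]{SHC:22}.

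\begin{corollary}\longthmtitle{Exponential stability under arbitrary switching}\label{co:exp}
Under~\eqref{eq:controller} and~\eqref{eq:c}, the origin of~\eqref{eq:swing} is globally exponentially stable, uniformly over all piecewise constant switching signals $q(t)$. In particular, each $A_q+B_qK$ is Hurwitz.
\end{corollary}
\begin{IEEEproof}
The $m$ quadratic forms in~\eqref{eq:identity} are negative definite, so there is $\alpha>0$ with $\dot V\le-\alpha V$ in all modes. The state is continuous at the switching times, and therefore $V(x(t))\le e^{-\alpha t}V(x(0))$. Constant signals give the last claim.
\end{IEEEproof}

\subsection{Exact Gain Condition under an Inertia Bound}\label{sec:gains}
Condition~\eqref{eq:c} does not involve the smallest inertia. This suggests asking which gains admit one certificate for all inertia values up to a bound. Consider the local controllers
\begin{align}\label{eq:general}
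u=-G\theta+(D-C)\omega ,
\end{align}
with angle gains $G=\diag(g_i)\succ\zero$ and total damping $C=\diag(c_i)\succ\zero$.

\begin{proposition}\longthmtitle{Gains admitting a common quadratic certificate}\label{prop:exact}
Let $\overline M=\diag(\overline m_i)\succ\zero$. The closed loops given by~\eqref{eq:swing} and~\eqref{eq:general}, with the inertia ranging over all diagonal $M$ such that $\zero\prec M\preceq\overline M$, share a positive definite quadratic form with negative definite derivative if and only if
\begin{align}\label{eq:exact}
\Lap+G\prec C\overline M^{-1}C .
\end{align}
A sufficient condition for~\eqref{eq:exact} is that, at each node $i$,
\begin{align}\label{eq:nodewise}
c_i^2>\overline m_i\Big(g_i+2\sum_{j\ne i}b_{ij}\Big).
\end{align}
\end{proposition}
\begin{IEEEproof}
Set $S=\Lap+G$, $y=S\theta$, and $z=S\theta+C\omega$, so that
\begin{align*}
\dot y=S\omega,\qquad \dot z=S\omega-CM^{-1}z .
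\end{align*}
Assume first that~\eqref{eq:exact} holds. Then $H=C^{-1}SC^{-1}$ satisfies $\zero\prec H\prec\overline M^{-1}\preceq M^{-1}$. For $V=y^\top C^{-1}y+z^\top C^{-1}z$, substituting $\omega=C^{-1}(z-y)$ gives
\begin{align*}
\tfrac12\dot V&=(z+y)^\top H(z-y)-z^\top M^{-1}z\\
&=-y^\top Hy-z^\top(M^{-1}-H)z ,
\end{align*}
which is negative definite.

Conversely, let $V$ be any common certificate. In the coordinates $(\theta;z)$, write
\begin{align*}
V=\theta^\top P_1\theta+2\theta^\top P_2z+z^\top P_3z,\qquad P_3\succ\zero .
\end{align*}
Take $M=\varepsilon\overline M$ and let $\varepsilon\downarrow0$ in the inequality $\varepsilon\dot V\le0$. This yields
\begin{align*}
(P_2^\top\theta+P_3z)^\top C\overline M^{-1}z\ge0\qquad\text{for all }\theta,z .
\end{align*}
An affine function of $\theta$ that is bounded below is constant. Thus $P_2C\overline M^{-1}z=0$ for all $z$, that is, $P_2=\zero$. Now take $M=\overline M$ and $\theta=0$, so that $\omega=C^{-1}z$ and
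\begin{align*}
\tfrac12\dot V=z^\top P_3EC^{-1}z,\qquad E=S-C\overline M^{-1}C .
\end{align*}
The matrix $EC^{-1}$ is similar to the symmetric matrix $C^{-1/2}EC^{-1/2}$. If~\eqref{eq:exact} fails, $EC^{-1}$ therefore has a real eigenvector $z$ with eigenvalue $\lambda\ge0$. At this nonzero state $\tfrac12\dot V=\lambda z^\top P_3z\ge0$, a contradiction.

Finally, using $(\theta_i-\theta_j)^2\le2\theta_i^2+2\theta_j^2$ in~\eqref{eq:laplacian} gives $\Lap\preceq2\diag(\sum_{j\ne i}b_{ij})$, so~\eqref{eq:nodewise} implies~\eqref{eq:exact}.
\end{IEEEproof}

By~\eqref{eq:nodewise}, the tuning can be local as well: a node needs only its own droop coefficient, its inertia bound, and the susceptances of its lines. For $\Lap=\zero$, $G=gI$, $C=cI$, and $\overline M=\mu I$, condition~\eqref{eq:exact} becomes $\mu g<c^2$. This is the drift-free case of the exact PI gain region in~\cite{Z:26}, with $\theta$ as the integral state. Our necessity argument also parallels the proof of~\cite[Proposition~3]{Z:26}, which aligns the last column of the Lyapunov matrix with the gains and then tests the velocity direction.

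\section{Example}\label{sec:example}
The case study in~\cite{SHC:22} has ten modes, with inertia between $0.2$ and $9$, and its learning algorithm is initialized by numerically solving a system of linear matrix inequalities. By~\eqref{eq:c}, the pair~\eqref{eq:KP} with any $c>3\sqrt{1+\lambda_{\max}(\Lap)}$ is a feasible starting point in closed form. The same pair stays feasible if one adds modes in which the nodes have different inertia values anywhere in $(0,9]$. We make no claim about how well it fits the training data.

\section{Conclusions and Future Work}\label{sec:conclusions}
For the linear swing dynamics with finitely many inertia modes, the existence of an invariant local controller with a common quadratic Lyapunov function follows from a difference of squares. For the controllers~\eqref{eq:general}, the same computation gives the exact condition for a quadratic certificate to cover all positive inertia values up to a bound. Natural next questions are how much the damping can be lowered with nonquadratic certificates, and whether a similarly short argument exists for sinusoidal power flows.

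\end{document}
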